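# ZERO SETS OF SUMS OF ACCRETIVE OPERATORS AND THE LIMITS OF SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $r>2$, we construct a 2-uniformly smooth and $r$-uniformly convex norm on $\ell^2$, arbitrarily close to the usual one, for which every $F_\sigma$ subset of a certain infinite-dimensional subspace is the zero set of a sum of two $m$-accretive operators. For $r=2$, such zero sets are always convex. In the constructed spaces, no deterministic method based on resolvent evaluations finds the zero of every such sum that has exactly one, even if repeated weak limits are allowed. In contrast, if the sum is $m$-accretive and has a zero, then a viscosity approximation method with suitably chosen vanishing steps converges strongly to a zero in every uniformly smooth space. This also answers a question of Xu, Altwaijry, Alzughaibi and Chebbi.

**Keywords.** Accretive operator; Banach space; Renorming; Splitting method; Viscosity approximation method.

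## 1. Introduction

Let $A$ and $B$ be $m$-accretive operators in a real Banach space $X$, and consider the inclusion

$$0\in (A+B)x. \tag{1.1}$$

A splitting method solves (1.1) by using the two operators separately, typically through their resolvents $J^A_\lambda$ and $J^B_\lambda$. Xu, Altwaijry, Alzughaibi and Chebbi [1] posed (1.1) under the assumption that $A+B$ is $m$-accretive. They combined the viscosity approximation method (VAM) of [2, 3] with the forward-backward method of [4] and obtained the following result.

**Theorem 1.1.** [1, Theorem 4.2] *Let $X$ be uniformly convex and $q$-uniformly smooth, $1<q\le2$, with smoothness constant $\kappa_q$. Let $A$ be single-valued and $\nu$-inverse strongly accretive of order $q$, let $B$ and $A+B$ be $m$-accretive, and let $S=(A+B)^{-1}0\ne\emptyset$. Suppose that $f$ is a contraction, $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\lambda_n\le\limsup\lambda_n<(\nu q/\kappa_q)^{1/(q-1)}$. Then*

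$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n)$$

*converges strongly to the fixed point of $Q\circ f$, where $Q$ is the sunny nonexpansive retraction onto $S$.*

In a Hilbert space, neither inverse strong accretivity nor any condition on the sum is needed in order to solve (1.1).

**Theorem 1.2.** [5, 6, 7] *Let $A$ and $B$ be maximal monotone operators in a Hilbert space with $(A+B)^{-1}0\ne\emptyset$. Then the primal-dual solution set*

$$K(A,B)=\{(x,a):a\in Ax,\ -a\in Bx\}$$

*is closed and convex. In particular, $(A+B)^{-1}0$ is convex. If $z_{n+1}=z_n-J_1^Az_n+J_1^B(2J_1^Az_n-z_n)$, then $J_1^Az_n$ converges weakly to a zero of $A+B$.*

Much of the theory of a single monotone operator carries over to uniformly convex and uniformly smooth spaces. Our main purpose is to show that Theorem 1.2 does not, and that the $m$-accretivity of the sum assumed in [1] is what makes (1.1) tractable there. We prove the following.

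- For each $r>2$, there are arbitrarily small perturbations of the norm of $\ell^2$ that are 2-uniformly smooth and $r$-uniformly convex and have this property: within a fixed infinite-dimensional subspace, the zero sets of sums of two $m$-accretive operators are exactly the $F_\sigma$ sets (Theorem 3.1). For $r=2$, zero sets are always convex (Theorem 3.2).
- In the spaces constructed for $r>2$, no deterministic resolvent method solves every instance of (1.1) that has a unique solution. This remains so when any countable hierarchy of weak limits is allowed (Theorem 4.1). There is also an exponential lower bound in finite dimensions (Theorem 4.2).
- In every uniformly smooth space, a VAM with suitable steps $\lambda_n\to0$ converges strongly to a zero of any finite sum of $m$-accretive operators, provided that the sum is $m$-accretive and has a zero (Theorem 5.1). Inverse strong accretivity is not needed.

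The last result addresses the closing question of [1], namely whether the VAM works for resolvent parameters tending to zero. The later quantitative study [8] keeps these parameters away from zero. The closest negative results that we know concern particular schemes in Hilbert spaces. The Douglas–Rachford method of Theorem 1.2 need not converge strongly [9], and there is no stationary resolvent splitting for three operators without additional variables [10]. Theorem 4.1 places no such restriction on the form of the method.

Section 2 collects the tools. Section 3 constructs the norm and determines the zero sets, Section 4 proves the nonexistence of methods, and Section 5 treats the VAM. Section 6 concludes the paper.

## 2. Preliminaries

2.1. **Convexity, smoothness and the duality map.** A space $X$ is $q$-uniformly smooth if $\|x+y\|+\|x-y\|\le2+C\|y\|^q$ whenever $\|x\|=1$. It is $r$-uniformly convex if $1-\|x\|\ge c\|y\|^r$ whenever $\|x\pm y\|\le1$. Here $C$ and $c$ are positive constants.

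Let $X$ be uniformly smooth and put $\varphi=\frac12\|\cdot\|^2$. Then $X$ is reflexive, and the normalized duality map $J$ is the derivative of $\varphi$ and is uniformly continuous on bounded sets. Hence

$$\omega(\lambda):=\sup\{\varphi(x+\lambda y)+\varphi(x-\lambda y)-2\varphi(x):\|x\|,\|y\|\le1\}=o(\lambda)\quad(\lambda\to0).$$

If $X$ is $q$-uniformly smooth, $1<q\le2$, then $\omega(\lambda)=O(\lambda^q)$. Convexity and homogeneity give

$$0\le\varphi(x+\lambda y)-\varphi(x)-\lambda\langle y,Jx\rangle\le\omega(\lambda)\max\{\|x\|,\|y\|\}^2. \tag{2.1}$$

If $X$ is both 2-uniformly smooth and 2-uniformly convex, then $J$ is Lipschitz and, for some $\mu>0$,

$$\varphi(x+y)\ge\varphi(x)+\langle y,Jx\rangle+\mu\|y\|^2; \tag{2.2}$$

see [11].

2.2. **Accretive operators.** We identify operators with their graphs. An operator $A$ in a smooth space is accretive if $\langle a-a',J(x-x')\rangle\ge0$ for all $(x,a),(x',a')\in A$. It is $m$-accretive if, in addition, $R(I+\lambda A)=X$ for all $\lambda>0$. Its resolvents $J_\lambda^A=(I+\lambda A)^{-1}$ are then nonexpansive.

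In a uniformly smooth space, an $m$-accretive operator is demiclosed: if $(x_n,a_n)\in A$, $x_n\to x$ in norm and $a_n\to a$ weakly, then $(x,a)\in A$; see [12].

**Lemma 2.1.** [13, Theorems 1 and 5] *Let $X$ be uniformly smooth and let $A$ be $m$-accretive with $A^{-1}0\neq\emptyset$. Then $Q_\infty x=\lim_{t\to\infty}J_t^Ax$ exists in norm and defines the sunny nonexpansive retraction onto $A^{-1}0$. If $X$ is also uniformly convex, then $Q_0x=\lim_{t\to0}J_t^Ax$ exists in norm and defines the sunny nonexpansive retraction onto $\overline{D(A)}$. In particular, $\langle x-Q_0x,J(y-Q_0x)\rangle\le0$ for $y\in\overline{D(A)}$.*

2.3. **Real sequences and Borel sets.** We write $t_+=\max\{t,0\}$ and $\mathbb N=\{1,2,\dots\}$. The next lemma is [14, Lemma 2.5] applied to $(s_n-\eta)_+$.

**Lemma 2.2.** *Let $s_n,v_n,\eta\ge0$ and $t_n\in[0,1]$, and suppose that $s_{n+1}\le(1-t_n)s_n+t_nu_n+v_n$. If $\sum t_n=\infty$, $\sum v_n<\infty$ and $\limsup u_n\le\eta$, then $\limsup s_n\le\eta$.*

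**Lemma 2.3.** [15, Theorems 13.7 and 22.4]

(i) *Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

(ii) *No single level of the Borel hierarchy contains all Borel subsets of $\{0,1\}^{\mathbb N}$.*

## 3. Zero Sets of Sums

3.1. **The norm.** Fix $r\ge2$, $0<\varepsilon\le\frac12$, and a nonzero real Hilbert space $H$ with inner product $x\cdot y$. Let

$$X=H\times H\times\mathbb R.$$

We write its points as $\xi=(x,s,z)=(u,z)$, where $u=(x,s)$, and use $|\cdot|$ for all the natural Hilbert norms. Put $P\xi=(x,0,0)$ and identify $H$ with $PX$. Define

$$V=(\varepsilon^r|u|^r+|z|^r)^{2/r}-\varepsilon^2|u|^2,\qquad \rho=(|s|^2+V)^{1/2},\qquad N=|u|^2+V=|x|^2+\rho^2.$$

Note that $V\ge0$ and that $\rho$ vanishes exactly on $H$. For $\delta>0$, set $\Phi(0)=0$ and

$$\|\xi\|^2=\Phi(\xi)=N+\delta\,\frac{(x\cdot s)\,\rho}{\sqrt N}. \tag{3.1}$$

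In this section, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $\varepsilon$. We use the convention $0^0=1$.

**Lemma 3.1.** *There is $\delta\in(0,\varepsilon^2]$, depending only on $r$ and $\varepsilon$, for which (3.1) defines a 2-uniformly smooth and $r$-uniformly convex norm with*

$$(1-\varepsilon)|\xi|\le\|\xi\|\le(1+\varepsilon)|\xi|. \tag{3.2}$$

*Moreover, for $x\in H$ and $\xi\in X$,*

$$\|x\|=|x|,\qquad \langle\xi,Jx\rangle=P\xi\cdot x. \tag{3.3}$$

*Proof.* Put $b=(x\cdot s)/\sqrt N$, so that $\Phi=N+\delta b\rho$. Since $z^2-\varepsilon^2|u|^2\le V\le z^2$ and $|x|^2\le N$, we have

$$(1-\varepsilon^2)|\xi|^2\le N\le|\xi|^2,\qquad |b|\le|s|\le\rho\le|\xi-P\xi|. \tag{3.4}$$

This gives (3.2) whenever $\delta\le\varepsilon^2$.

We next estimate derivatives at a point with $|\xi|=1$. Fix a direction $v=(h,\zeta)\in(H\times H)\times\mathbb R$, denote derivatives in this direction by primes, and put

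$$E=|h|^2+|z|^{r-2}\zeta^2.$$

Let $G=\varepsilon^r|u|^r+|z|^r$ and $t=\varepsilon^r|u|^r/G$. Then $G\asymp1$ and $1-t\asymp|z|^r$. Direct calculation gives

$$\begin{aligned}
V&=G^{2/r}(1-t^{2/r}),& \nabla_uV&=-2\varepsilon^2(1-t^{1-2/r})u,\\
\partial_zV&=2G^{2/r-1}|z|^{r-2}z,& \partial_z^2V&=2G^{2/r-1}|z|^{r-2}\big(1+(r-2)t\big).
\end{aligned}$$

We have $a(1-t)\le1-t^a\le1-t$ for $a\in[0,1]$. Also $|G'|\lesssim\sqrt E$ and $|G''|\lesssim E$. Therefore

$$V\asymp|z|^r,\qquad |V'|\lesssim|z|^{r/2}\sqrt E,\qquad |V''|\lesssim E. \tag{3.5}$$

In particular, $|N'|\lesssim\sqrt E$ and $|N''|\lesssim E$.

Now $N=(1-\varepsilon^2)|u|^2+G^{2/r}$, and $G^{2/r}$ is the square of a norm. So the quadratic form $\mathcal Q(v)=N''$ satisfies $\mathcal Q(v)\ge|h|^2$. The formula for $\partial_z^2V$ then yields

$$|z|^{r-2}\zeta^2\lesssim\mathcal Q(0,\zeta)\le2\mathcal Q(v)+2\mathcal Q(h,0)\lesssim\mathcal Q(v).$$

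Thus $N''\asymp E$.

Suppose also that $\xi\notin H$. By (3.5), $|(\rho^2)'|\lesssim\rho\sqrt E$ and $|(\rho^2)''|\lesssim E$. Together with the estimates for $N$, this gives

$$|\rho'|\lesssim\sqrt E,\qquad|\rho''|\lesssim E/\rho,\qquad|b'|\lesssim\sqrt E,\qquad|b''|\lesssim E.$$

Since $|b|\le\rho\le1$, it follows that

$$|(b\rho)'|\lesssim\rho\sqrt E,\qquad|(b\rho)''|\lesssim E. \tag{3.6}$$

We can therefore fix $\delta\in(0,\varepsilon^2]$ so small that $\Phi''\asymp E$. By homogeneity,

$$\Phi''\asymp|h|^2+(|z|/|\xi|)^{r-2}\zeta^2\qquad\text{for all }\xi\notin H. \tag{3.7}$$

By (3.4), the functions $\rho^2$ and $b\rho$ have derivative zero on $H$. By (3.6), $\Phi$ is continuously differentiable on $X$. A line not contained in $H$ meets $H$ at most once, and on $H$ we have $\Phi=|x|^2$. Integrating along lines therefore gives, for all $\xi$ and all $v\ne0$,

$$\Phi(\xi+v)+\Phi(\xi-v)-2\Phi(\xi)\asymp|h|^2+\zeta^2\int_{-1}^1(1-|\tau|)\Big(\frac{|z+\tau\zeta|}{|\xi+\tau v|}\Big)^{r-2}d\tau. \tag{3.8}$$

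Thus $\Phi$ is convex. It is also even and 2-homogeneous, so $\sqrt\Phi$ is a norm, and (3.3) follows from the derivative of $\Phi$ on $H$.

The right side of (3.8) is at most $|v|^2$, which proves 2-uniform smoothness. Finally, suppose that $\|\xi\pm v\|\le1$. Then $|v|\le2$ and $|\xi+\tau v|\le2$ for $|\tau|\le1$. On at least one of the intervals $[-1,-\frac12]$ and $[\frac12,1]$, we have $|z+\tau\zeta|\ge|\zeta|/2$. Hence (3.8) gives

$$1-\|\xi\|^2\gtrsim|h|^2+|\zeta|^r\gtrsim\|v\|^r.$$

This proves $r$-uniform convexity. □

We denote the resulting space by $X_{r,\varepsilon}(H)$.

3.2. **The operators.** Put

$$M(x,s,z)=(-s,\ x+s,\ z),\qquad\gamma=\frac r2-1.$$

The quantity $\langle M\xi,J\xi\rangle$ vanishes on $H$. The point of the construction is that it grows at least like $\rho$ near the unit sphere of $H$, whereas $\Phi(\xi)-\Phi(P\xi)$ grows only like $\rho^2$. This surplus absorbs a singular perturbation of the last coordinate.

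**Lemma 3.2.** *There is $\kappa>0$, depending only on $r$ and $\varepsilon$, such that*

$$\langle M\xi+(0,0,\kappa w),J\xi\rangle\ge0$$

*for $\xi=(x,s,z)$ and $w\in\mathbb R$ whenever either $z=0$, or $z>0$ and $wz^\gamma\ge-|x|^{1+\gamma}$.*

*Proof.* For $\xi\in H$, the expression is zero by (3.3). Let $\xi\notin H$. By homogeneity in $(\xi,w)$, we may assume that $|\xi|=1$.

Write $M\xi=U\xi+(\xi-P\xi)$, where $U\xi=(-s,x,0)$. In the direction $U\xi$, the derivatives of $V$ and $N$ vanish, the derivative of $|s|^2$ is $2x\cdot s$, and that of $x\cdot s$ is $|x|^2-|s|^2$. Since $|x|^2-|s|^2\ge N-2\rho^2$ and $\rho\le\sqrt N$, we obtain

$$2\langle U\xi,J\xi\rangle=\frac\delta{\sqrt N}\Big((|x|^2-|s|^2)\rho+\frac{(x\cdot s)^2}\rho\Big)\ge\delta\rho\sqrt N-2\delta\rho^2.$$

By convexity and (3.4),

$$2\langle\xi-P\xi,J\xi\rangle\ge\Phi(\xi)-\Phi(P\xi)=\rho^2+\delta b\rho\ge(1-\delta)\rho^2.$$

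As $\delta\le\frac14$, adding these inequalities and using (3.5) gives

$$2\langle M\xi,J\xi\rangle\ge\delta\rho\sqrt N\ge c_1|z|^{r/2}, \tag{3.9}$$

where $c_1=c_1(r,\varepsilon)>0$.

On the other hand,

$$\partial_z\Phi=\partial_zV\Big(1+\frac{\delta b}{2\rho}-\frac{\delta b\rho}{2N}\Big),$$

and the factor in parentheses lies in $[1-\delta,1+\delta]$. Hence $0\le\partial_z\Phi\le c_2z^{r-1}$ for $z\ge0$, with $c_2=c_2(r,\varepsilon)$. If $z=0$, then $w\,\partial_z\Phi=0$. If $z>0$, then $w\ge-z^{-\gamma}$, so $w\,\partial_z\Phi\ge-c_2z^{r/2}$. By (3.9), the choice $\kappa=c_1/c_2$ works. □

Call a family $F=(F_x)_{x\in H}$ of maximal monotone graphs in $\mathbb R\times\mathbb R$ *admissible* if

$$(w-w')(z-z')^\gamma\ge-|x-x'|^{1+\gamma}\quad\text{for }(z,w)\in F_x,\ (z',w')\in F_{x'},\ z>z'. \tag{3.10}$$

Define

$$A_F(x,s,z)=\{(-s,\ x+s,\ z+\kappa w):w\in F_x(z)\},\qquad B=H\times\ker P. \tag{3.11}$$

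Thus $D(B)=H$, and $B\xi=\ker P$ for $\xi\in H$.

**Lemma 3.3.** *If $F$ is admissible, then $A_F$ and $B$ are $m$-accretive in $X_{r,\varepsilon}(H)$, and*

$$(A_F+B)^{-1}0=\{x\in H:F_x(0)\ne\emptyset\}.$$

*Proof.* The operator $B$ is accretive by (3.3), and $J_\lambda^B=P$ on all of $X$.

To see that $A_F$ is accretive, take two points of its graph, ordered so that $z\ge z'$, and apply Lemma 3.2 to their difference. Given $\lambda>0$ and $\xi_0=(x_0,s_0,z_0)$, the inclusion $\xi_0\in\xi+\lambda A_F\xi$ is equivalent to

$$x=\frac{(1+\lambda)x_0+\lambda s_0}{1+\lambda+\lambda^2},\qquad s=\frac{s_0-\lambda x_0}{1+\lambda+\lambda^2},\qquad z_0\in(1+\lambda)z+\lambda\kappa F_x(z). \tag{3.12}$$

The last inclusion has a solution because $F_x$ is maximal monotone. So $A_F$ is $m$-accretive.

Finally, for $x\in H$, the set $A_F(x,0,0)=\{(0,x,\kappa w):w\in F_x(0)\}$ lies in $\ker P$. Hence $x$ is a zero of the sum exactly when this set is nonempty. □

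3.3. **The main theorem.** Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 3.1.** *Let $r>2$ and $X=X_{r,\varepsilon}(H)$. For a set $S\subset H$, the following are equivalent:*

(a) *$S$ is an $F_\sigma$ set;*

(b) *$S=(A+B)^{-1}0$ for some $m$-accretive operator $A$ in $X$, where $B$ is the fixed linear relation in (3.11);*

(c) *$S$ is the zero set of a sum of two $m$-accretive operators in $X$.*

*Proof.* Clearly (b) implies (c). Suppose that $S=(A_1+A_2)^{-1}0$ with $A_1,A_2$ $m$-accretive. Then $S$ is the union over $k\in\mathbb N$ of the sets

$$\{\xi:\text{there is }a\in A_1\xi\text{ with }-a\in A_2\xi\text{ and }\|a\|\le k\}.$$

These sets are closed by reflexivity and demiclosedness. So (c) implies (a).

Assume (a), and write $S=\bigcup_kC_k$ with closed sets $C_1\subset C_2\subset\cdots$. Let $d_k=\operatorname{dist}(\cdot,C_k)$, with $d_k\equiv1$ if $C_k$ is empty. Then

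$$\mathbf 1_{H\setminus C_k}=\sum_{j\ge1}\big(\min\{1,jd_k\}-\min\{1,(j-1)d_k\}\big).$$

The $j$th term takes values in $[0,1]$ and is $2j$-Lipschitz. Divide it into $2j$ equal parts, and enumerate the parts obtained for all $k$ and $j$. This gives 1-Lipschitz functions $c_n:H\to[0,1]$ with $\sum_nc_n=\sum_k\mathbf 1_{H\setminus C_k}$. Consequently,

$$S=\Big\{x\in H:\sum_{n\ge1}c_n(x)<\infty\Big\}. \tag{3.13}$$

Since $\gamma>0$, we may put $L_n=2^{n/\gamma}$ and

$$g_x(z)=\sum_{n\ge1}(c_n(x)-L_nz)_+,\qquad z\ge0.$$

Define

$$F_x(z)=\begin{cases}\{-g_x(z)\},&z>0,\\ \{w\in\mathbb R:w\le-g_x(0)\},&z=0,\\ \emptyset,&z<0.\end{cases} \tag{3.14}$$

On $(0,\infty)$ the sum defining $g_x$ is locally finite, so $g_x$ is continuous and nonincreasing there. By monotone convergence, $g_x(z)\to g_x(0)\in[0,\infty]$ as $z\downarrow0$. Thus $F_x$ is monotone and $I+F_x$ is onto, so $F_x$ is maximal monotone.

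To verify (3.10), put $\Delta=|x-x'|$ and $t=z-z'>0$. Then $w=-g_x(z)$ and $w'\le-g_{x'}(z')$, so

$$w'-w\le g_x(z)-g_{x'}(z')\le\sum_{n\ge1}(\Delta-L_nt)_+\le\sum_{n\ge1}\Delta\Big(\frac\Delta{L_nt}\Big)^\gamma=\frac{\Delta^{1+\gamma}}{t^\gamma}.$$

Hence $F$ is admissible. By (3.13), $F_x(0)\ne\emptyset$ exactly when $x\in S$. Lemma 3.3 now gives (b). □

**Remark 3.1.** For $H=\ell^2$, the space $X$ is a renorming of $\ell^2$ satisfying (3.2), and it has the geometry required in Theorem 1.1 with $q=2$. Every closed subset of $H$ is a zero set, so zero sets need not be connected, weakly closed, or retracts of $X$. For $H=\mathbb R$, we obtain a three-dimensional space in which the zeros of a sum of two $m$-accretive operators are exactly the rational points of a line.

**Remark 3.2.** Adding a small multiple of $x\cdot s$ to the energy of a damped oscillator is a classical device, used systematically in the theory of hypocoercivity [16]. The extra factor $\rho/\sqrt N$ in (3.1) leaves the duality map on $H$ unchanged, which keeps $B$ accretive. It is also classical that infinite slopes at a boundary can make the *domain* of a maximal monotone operator nonconvex [17, Section 23]. By Theorem 1.2, they cannot do this to the zero set of a sum in a Hilbert space.

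We next show that the restriction $r>2$ is necessary.

**Theorem 3.2.** *Let $X$ be any 2-uniformly smooth and 2-uniformly convex Banach space, and let $A_1,A_2$ be $m$-accretive. Then $(A_1+A_2)^{-1}0$ is convex.*

*Proof.* Let $p_0,p_1$ be zeros, let $\theta\in[0,1]$, and put $\bar p=(1-\theta)p_0+\theta p_1$. The function

$$\Psi(y)=(1-\theta)\varphi(y-p_0)+\theta\varphi(y-p_1)$$

has derivative zero at $\bar p$. By (2.2), $\Psi(y)\ge\Psi(\bar p)+\mu\|y-\bar p\|^2$.

For $\lambda\in(0,1)$, the contraction principle provides points with

$$y_0=\lambda\bar p+(1-\lambda)y_2,\qquad y_1=J_\lambda^{A_1}y_0,\qquad y_2=J_\lambda^{A_2}y_1.$$

Put $a_i=(y_{i-1}-y_i)/\lambda\in A_iy_i$. Let $p\in\{p_0,p_1\}$, and choose $a\in A_1p$ with $-a\in A_2p$. By (2.2), accretivity and the Lipschitz continuity of $J$,

$$\begin{aligned}
\varphi(y_0-p)-\varphi(y_2-p)&\ge\lambda\langle a,J(y_1-p)-J(y_2-p)\rangle+\mu\lambda^2\|a_2\|^2\\
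&\ge\lambda^2(\mu\|a_2\|^2-C\|a_2\|),
\end{aligned}$$

with $C$ independent of $\lambda$ and $p$. On the other hand, convexity gives

$$\Psi(y_0)-\Psi(y_2)\le\lambda(\Psi(\bar p)-\Psi(y_2))\le-\lambda\mu\|y_2-\bar p\|^2.$$

Therefore

$$\mu\|y_2-\bar p\|^2+\lambda(\mu\|a_2\|^2-C\|a_2\|)\le0.$$

So $a_2$ stays bounded as $\lambda\to0$, both $y_1$ and $y_2$ tend to $\bar p$, and $a_1+a_2=\bar p-y_2\to0$. Taking a weak cluster point of $a_2$ and using demiclosedness, we obtain $0\in(A_1+A_2)\bar p$. □

The convexity of $K(A,B)$ fails even for $r=2$, and even when the sum is $m$-accretive.

**Corollary 3.1.** *Let $r\ge2$ and let $\psi:H\to\mathbb R$ be 1-Lipschitz. There is a Lipschitz $m$-accretive mapping $A$, defined on all of $X_{r,\varepsilon}(H)$, such that $A+B$ is $m$-accretive and*

$$K(A,B)=\{((x,0,0),(0,x,-\kappa\psi(x))):x\in H\}.$$

*Proof.* Take $F_x(z)=z-\psi(x)$. For $z>z'$, we have $w-w'\ge(z-z')-|x-x'|$. This is negative only if $z-z'<|x-x'|$, so (3.10) holds. The operator $A=A_F$ maps $H$ into $\ker P$. Hence $A+B=B$, and the formula follows. □

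**Remark 3.3.** The Brezis–Crandall–Pazy lemma [18] states that a maximal monotone graph in a Hilbert space contains the weak limit of any sequence of its points $(x_n,a_n)$ with $\limsup_{n,k}(a_n-a_k)\cdot(x_n-x_k)\le0$. Its accretive analogue fails in $X_{r,\varepsilon}(\ell^2)$ for every $r\ge2$. Take $\psi(x)=|x|$ in Corollary 3.1, and let $\xi_n=(e_n,0,0)$ with $(e_n)$ orthonormal. Then $\langle A\xi_n-A\xi_k,J(\xi_n-\xi_k)\rangle=0$ for all $n,k$. However, $\xi_n\to0$ and $A\xi_n\to(0,0,-\kappa)\ne A0$ weakly.

## 4. Nonexistence of Splitting Methods

In this section, $r>2$, $X=X_{r,\varepsilon}(H)$, and $B$ is given by (3.11). Let $\mathcal A$ be the class of $m$-accretive operators $A$ such that $A+B$ has exactly one zero $p_A$, $\|p_A\|\le1$, and $(p_A,a)\in K(A,B)$ for some $a$ with $\|a\|\le1$.

For a 1-Lipschitz function $c:H\to[0,1]$, let $A_c$ be the operator obtained from (3.14) with $c_n=c$ for every $n$. It has two properties.

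- **(P1)** The zero set of $A_c+B$ is $c^{-1}(0)$. If $c$ has exactly one zero $p$ and $|p|\le1$, then $A_c\in\mathcal A$, as one sees by taking $a=(0,p,0)$.
- **(P2)** By (3.12), $J_\lambda^{A_c}\xi_0$ is determined by $\lambda$, $\xi_0$ and a single value $c(x)$, where $x$ depends only on $\lambda$ and $\xi_0$.

Thus (1.1) contains the problem of finding a zero of an arbitrary 1-Lipschitz function $H\to[0,1]$ from its values.

A *finite method* is a deterministic rule of the following kind. Given the answers received so far, it either chooses $\lambda>0$ and $\xi\in X$ and receives $J_\lambda^A\xi$, or stops and returns a point of $X$. It must stop for every $A\in\mathcal A$, although the number of evaluations may depend on $A$. The rule may use full knowledge of $B$ and of the norm. No continuity, measurability or computability is required.

Let $\mathcal T$ be the smallest class of maps $\mathcal A\to X$ that contains the finite methods and is closed under pointwise weak limits of sequences. It contains the limit of every deterministic resolvent iteration that converges weakly on $\mathcal A$, whatever its memory, step rules or stopping criteria for inner loops. It also contains limits of such limits, to any countable height.

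**Theorem 4.1.** *Let $r>2$ and $H=\ell^2$. For every $\Gamma\in\mathcal T$, there is $A\in\mathcal A$ such that*

$$\|\Gamma(A)-p_A\|\ge\tfrac14.$$

*In particular, no deterministic resolvent iteration converges weakly to $p_A$ for all $A\in\mathcal A$.*

*Proof.* We first construct a family of problems. Let $\Sigma$ be the countable set of nonempty finite sequences of positive integers, and let $(e_\sigma)_{\sigma\in\Sigma}$ be an orthonormal basis of $H$. For $\nu\in\mathbb N^{\mathbb N}$, write $\nu|k=(\nu_1,\dots,\nu_k)$ and put

$$\iota(\nu)=\sum_{k\ge1}2^{-k}e_{\nu|k}.$$

The map $\iota$ is continuous and takes values in the unit ball. If $\nu|k\ne\nu'|k$, then $|\iota(\nu)-\iota(\nu')|\ge2^{-k}$. Hence $\iota$ is injective. Moreover, if $\iota(\nu^j)$ is a Cauchy sequence, then each initial segment of $\nu^j$ is eventually constant. So the range $Y$ of $\iota$ is closed.

Let $\Omega=\{0,1\}^\Sigma$ be the compact metrizable space of subsets of $\Sigma$. A *branch* of $\tau\in\Omega$ is a sequence $\nu$ with $\nu|k\in\tau$ for every $k$. With $\sup\emptyset=0$, define

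$$c_\tau(x)=\min\Big\{1,\ \max\Big\{\operatorname{dist}(x,Y),\ \sup_{\sigma\notin\tau}|x\cdot e_\sigma|\Big\}\Big\}.$$

This function is 1-Lipschitz, and its zeros are the points $\iota(\nu)$ with $\nu$ a branch of $\tau$. Let $\Omega_1$ be the set of those $\tau$ that have exactly one branch. By (P1), $A_{c_\tau}\in\mathcal A$ for $\tau\in\Omega_1$.

Put $\ell(\xi)=P\xi\cdot e_{(1)}$. By (3.3), this functional has norm one. Note that $\ell(\iota(\nu))$ equals $\frac12$ if $\nu_1=1$, and equals $0$ otherwise.

*Claim. For every $\Gamma\in\mathcal T$, there is a Borel function $g:\Omega\to[-\infty,\infty]$ with $g(\tau)=\ell(\Gamma(A_{c_\tau}))$ for all $\tau\in\Omega_1$.*

Fix $x\in H$. Its coordinates are square summable, so the supremum in $c_\tau(x)$ is zero or is attained. Thus $\tau\mapsto c_\tau(x)$ has countable range. It is also lower semicontinuous. By (P2), the answer to any fixed resolvent query therefore takes countably many values as $\tau$ varies, each on a Borel set.

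Now run a finite method on all the operators $A_{c_\tau}$, $\tau\in\Omega$, for as long as its rule is defined. By induction on the length, only countably many finite lists of answers occur, and each occurs on a Borel set of $\tau$. The output depends only on the list at which the method stops. Let $g(\tau)$ be the value of $\ell$ at the output, or zero if there is no output. This function is Borel, which proves the claim for finite methods. If $\Gamma_n\to\Gamma$ weakly at each point of $\mathcal A$ and $g_n$ corresponds to $\Gamma_n$, then $\limsup_ng_n$ corresponds to $\Gamma$. The claim follows from the definition of $\mathcal T$.

Suppose now that $\|\Gamma(A)-p_A\|<\frac14$ for all $A\in\mathcal A$, and let $W=\{g>\frac14\}$. Then $W$ is Borel, and

$$\tau\in W\iff\text{the branch of }\tau\text{ begins with }1\qquad(\tau\in\Omega_1). \tag{4.1}$$

Let $D\subset\{0,1\}^{\mathbb N}$ be any Borel set. Apply Lemma 2.3(i) to $D$ and to its complement, and prefix the sequences in the two resulting closed sets by $1$ and $2$, respectively. We obtain a closed set $C\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:C\to\{0,1\}^{\mathbb N}$ such that $\pi(\nu)\in D$ exactly when $\nu_1=1$. For $y\in\{0,1\}^{\mathbb N}$, put

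$$\tau(y)=\{\nu|k:\ \nu\in C,\ k\ge1,\ \pi(\nu)|k=y|k\}.$$

Whether a sequence of length $k$ belongs to $\tau(y)$ depends only on $y|k$. So $y\mapsto\tau(y)$ is continuous.

The sequence $\pi^{-1}(y)$ is a branch of $\tau(y)$. Conversely, if $\nu$ is a branch, then there are $\nu^k\in C$ with $\nu^k\to\nu$ and $\pi(\nu^k)\to y$. Hence $\nu\in C$ and $\pi(\nu)=y$. Thus $\tau(y)\in\Omega_1$, and (4.1) gives

$$D=\{y:\tau(y)\in W\}.$$

Every Borel subset of $\{0,1\}^{\mathbb N}$ is therefore a continuous preimage of the one Borel set $W$. Each level of the Borel hierarchy is closed under continuous preimages, so this contradicts Lemma 2.3(ii). □

**Remark 4.1.** The class $\mathcal T$ is modelled on the towers of algorithms in [19]. Descriptive set theory was used to obtain lower bounds for such towers in [20]. In a Hilbert space, one weak limit suffices by Theorem 1.2.

In finite dimensions, the obstruction becomes a complexity bound. Consider the task of producing $(\xi,a)\in A$ and $(\xi',b)\in B$ with

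$$\|\xi-\xi'\|\le\eta,\qquad\|a+b\|\le\eta,\qquad\|a\|\le R. \tag{4.2}$$

In a Hilbert space, under the bounds defining $\mathcal A$, the Douglas–Rachford method started at $0$ achieves (4.2) with $R=3$ in $O(\eta^{-2})$ evaluations, independently of the dimension. This follows from the firm nonexpansiveness of its iteration map [5].

**Theorem 4.2.** *Let $r>2$ and $R>0$. There is $\eta>0$, depending only on $r$, $\varepsilon$ and $R$, with the following property. For every $d\ge1$, any deterministic procedure that achieves (4.2) from resolvent evaluations for all $A\in\mathcal A$ in $X_{r,\varepsilon}(\mathbb R^d)$ needs at least $2^d-1$ evaluations for some $A\in\mathcal A$.*

*Proof.* Choose $\eta>0$ so small that

$$\kappa\sum_{n\ge1}\big(\tfrac12-2\eta L_n\big)_+>2R+2\eta. \tag{4.3}$$

We use the standard covering argument of global optimization [21]. For $|p|\le1$, let $c_p(x)=\min\{\frac12,|x-p|\}$, so that $A_{c_p}\in\mathcal A$. Suppose that a procedure always uses at most $2^d-2$ evaluations, and answer its queries as if $c\equiv\frac12$.

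By comparison of volumes, fewer than $2^d$ balls of radius $\frac12$ cannot cover the unit ball. By (P2), the first $2^d-2$ answers are therefore consistent with some $A_{c_p}$, so the procedure stops within that many evaluations. Let $\xi=(x,s,z)$ be the first point of its output. By the same volume comparison, we can choose $p$ so that all the answers are those of $A_{c_p}$ and, in addition, $c_p(x)=\frac12$.

The output satisfies (4.2) for this operator. Since $\xi'\in H$, (3.2) gives $0\le z\le2\eta$. By (3.14) and (4.3), the last coordinate of $a$ is less than $-2R$. Hence $\|a\|>R$, a contradiction. □

**Remark 4.2.** The bound on $a$ in (4.2) is essential for these examples. For any $x\in H$ and any $z>0$, the values of $A_c$ at $(x,0,z)$ lie in $-Bx$. So every point of $H$ is a limit of approximate solutions if $a$ is allowed to be unbounded. Theorem 4.1 concerns approximation of actual solutions of (1.1).

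## 5. Viscosity Approximation Method with Vanishing Steps

We now restore the assumption that the sum is $m$-accretive. Let $X$ be any uniformly smooth Banach space, let $A_1,\dots,A_m$ be $m$-accretive operators, and put

$$A=A_1+\cdots+A_m,\qquad T_\lambda=J_\lambda^{A_m}\cdots J_\lambda^{A_1}.$$

Given $x_0\in X$ and a contraction $f:X\to X$ with constant $k\in[0,1)$, consider

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}x_n. \tag{5.1}$$

**Lemma 5.1.** *For each $(z,w)\in A$, there is $C\ge0$ such that, for all $x\in X$ and $\lambda\in(0,1]$,*

$$\varphi(T_\lambda x-z)+\lambda\langle w,J(T_\lambda x-z)\rangle\le\varphi(x-z)+C\omega(\lambda)(1+\varphi(x-z)).$$

*If $m=1$, one can take $C=0$.*

*Proof.* Write $w=a_1+\cdots+a_m$ with $a_i\in A_iz$. Put $w_0=0$ and $w_i=a_1+\cdots+a_i$. Let $y_0=x$, $y_i=J_\lambda^{A_i}y_{i-1}$ and $u_i=y_i-z$. Since $z=J_\lambda^{A_i}(z+\lambda a_i)$, we have $\|u_i\|\le\|u_{i-1}\|+\|a_i\|$. Convexity, accretivity and (2.1) give, in turn,

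$$\begin{aligned}
\varphi(u_{i-1}+\lambda w_{i-1})&\ge\varphi(u_i)+\langle y_{i-1}-y_i+\lambda w_{i-1},Ju_i\rangle\\
&\ge\varphi(u_i)+\lambda\langle w_i,Ju_i\rangle\\
&\ge\varphi(u_i+\lambda w_i)-\omega(\lambda)\max\{\|u_i\|,\|w_i\|\}^2.
\end{aligned}$$

Chain these inequalities for $i=1,\dots,m$, omitting the last line when $i=m$. □

**Theorem 5.1.** *Assume that $A$ is $m$-accretive and $A^{-1}0\ne\emptyset$. Let $\alpha_n,\lambda_n\in(0,1]$ satisfy*

(C1) *$\alpha_n\to0$, $\lambda_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$\lambda_n/\alpha_n\to\theta\in[0,\infty]$;*

(C3) *either $m=1$ or $\omega(\lambda_n)=o(\alpha_n)$.*

*Then the sequence (5.1) converges strongly in each of the following cases.*

(i) *If $\theta=\infty$ and $\beta_n=\alpha_n/\lambda_n$ satisfies $\sum|\beta_{n+1}-\beta_n|<\infty$, the limit is the fixed point of $Q_\infty\circ f$, which is a zero of $A$.*

(ii) *If $0<\theta<\infty$, the limit is the fixed point of $J_\theta^A\circ f$.*

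(iii) *If $\theta=0$, $m=1$ and $X$ is also uniformly convex, the limit is the fixed point of $Q_0\circ f$.*

*Proof.* Write $s_n(z)=\varphi(x_n-z)$ and $y_n=T_{\lambda_n}x_n$.

We first prove boundedness. Fix $z\in A^{-1}0$ and $k'\in(k^2,1)$. Then $\varphi(f(x)-z)\le k'\varphi(x-z)+C$ for all $x$ and some constant $C$. Convexity, Lemma 5.1 with $w=0$, and (C3) give

$$s_{n+1}(z)\le\Big(1-\frac{1-k'}2\alpha_n\Big)s_n(z)+(C+1)\alpha_n$$

for large $n$. Hence $(x_n)$ and $(y_n)$ are bounded, and $x_{n+1}-y_n\to0$.

Now let $(z,w)\in A$ be arbitrary, and put $\mu=1-k^2$. By the subgradient inequality and convexity,

$$s_{n+1}(z)\le(1-\alpha_n)\varphi(y_n-z)+\alpha_nk^2s_n(z)+\alpha_n\langle f(z)-z,J(x_{n+1}-z)\rangle.$$

Lemma 5.1 and the uniform continuity of $J$ on bounded sets then yield

$$\begin{aligned}
s_{n+1}(z)\le{}&(1-\mu\alpha_n)s_n(z)+\langle\alpha_n(f(z)-z)-\lambda_nw,\ J(x_{n+1}-z)\rangle\\
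&+o(\alpha_n)+\|w\|\,o(\lambda_n).
\end{aligned} \tag{5.2}$$

The error terms may depend on the fixed pair $(z,w)$.

(i) Let $p=Q_\infty f(p)$, $u=f(p)$ and $\eta>0$. By Lemma 2.1, we can fix $t>0$ so large that $z=J_t^Au$ satisfies

$$|\langle u-p,J(x_n-p)\rangle-\langle u-z,J(x_n-z)\rangle|\le\eta\quad\text{for all }n.$$

Apply (5.2) to the pair $(z,(u-z)/t)$ and use $\alpha_n=o(\lambda_n)$. After multiplying by $t\beta_n$, we get

$$\alpha_n\langle u-z,J(x_{n+1}-z)\rangle\le t\beta_n\big(s_n(z)-s_{n+1}(z)\big)+o(\alpha_n).$$

Combine this with (5.2) for the pair $(p,0)$. Since $\beta_n\to0$, the sequence $v_n=s_n(p)+t\beta_ns_n(z)$ satisfies

$$v_{n+1}\le(1-\mu\alpha_n)v_n+\alpha_n(\eta+o(1))+C'|\beta_{n+1}-\beta_n|$$

for some constant $C'$. Lemma 2.2 gives $\limsup s_n(p)\le\eta/\mu$. As $\eta$ was arbitrary, $x_n\to p$.

(ii) Let $p=J_\theta^Af(p)$, and apply (5.2) to the pair $(p,(f(p)-p)/\theta)$. By (C2), it becomes $s_{n+1}(p)\le(1-\mu\alpha_n)s_n(p)+o(\alpha_n)$. Lemma 2.2 gives $x_n\to p$.

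(iii) Let $p=Q_0f(p)$. Since $y_n\in D(A)$ and $x_{n+1}-y_n\to0$, Lemma 2.1 gives

$$\limsup_n\langle f(p)-p,J(x_{n+1}-p)\rangle\le0.$$

Given $\eta>0$, we can thus choose $(z,w)\in A$ with $\|z-p\|\le\eta$ and $\limsup_n\langle f(z)-z,J(x_{n+1}-z)\rangle\le\eta$. Since $\lambda_n=o(\alpha_n)$, (5.2) and Lemma 2.2 give $\limsup s_n(z)\le\eta/\mu$. Letting $\eta\to0$ completes the proof. □

**Remark 5.1.** Parameters for case (i) exist in every uniformly smooth space. If $X$ is $q$-uniformly smooth, take $\alpha_n=(n+1)^{-1}$ and $\lambda_n=(n+1)^{-b}$ with $1/q<b<1$. In general, choose $t_j\in(0,1]$ with $t_j\to0$ and $\omega(t_j)\le t_j/j^2$, and use $\lambda_n=t_j$ and $\alpha_n=t_j/j$ on consecutive blocks of $\lceil j/t_j\rceil$ indices.

**Remark 5.2.** For $m=1$, (5.1) is the VAM of [1]. Theorem 5.1 answers the question raised there: under the stated conditions the method converges as $\lambda_n\to0$, and the ratio $\lambda_n/\alpha_n$ selects the limit. Both of Reich's retractions occur.

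Products of resolvents with vanishing steps were used by Passty [22], who proved weak ergodic convergence in Hilbert spaces. Proximal steps were combined with Tikhonov regularization in [23]. The variation condition in (i) is the discrete counterpart of a condition in [24]. Testing the iterates against fixed points of the graph of $A$ follows the idea of Bénilan's integral solutions; see [12].

## 6. Conclusion

In a Hilbert space, the existence of a zero of $A+B$ is enough for a splitting method to find one. An arbitrarily small change of the norm of $\ell^2$ destroys this, although the new norm is 2-uniformly smooth and uniformly convex of any prescribed power type $r>2$. Every $F_\sigma$ subset of an infinite-dimensional subspace then becomes a zero set, and no deterministic resolvent method finds all unique zeros, even with repeated limits. These negative results concern the norms (3.1); nothing of the kind is asserted for the $L^p$ norms.

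If the sum is $m$-accretive, as assumed in [1], and has a zero, then the viscosity approximation method with suitable vanishing steps finds a zero in every uniformly smooth space. Thus uniform convexity and inverse strong accretivity can be dispensed with in solving (1.1), whereas the assumption on the sum cannot simply be omitted.
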